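# A Short Proof That Masked-Word Prediction Recovers Topic Posterior Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Wu, Weng, Zhou and Ge (2023) proved that, in a topic model with linearly independent topics and an arbitrary prior, an optimal predictor of $t$ masked words linearly encodes the posterior mean of every polynomial of degree at most $t$ in the topic proportions. Their proof factors the predictor through a moment tensor and inverts a Kronecker power of the topic-word matrix. In this paper, we prove the same theorem in three short paragraphs, with no lemmas, tensors or information inequalities. The idea is to write the polynomial in terms of word probabilities. Each monomial is then the probability that the masked words begin with a given prefix, and one derivative shows that an optimal predictor gets this probability right. The same substitution also handles approximate minimizers and the contrastive objective.

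## 1 Introduction

Language models such as BERT (Devlin et al., 2019) are trained to fill in hidden words, and their representations then serve many other tasks. Luo et al. (2023) gave an explanation for documents drawn from a topic model. Their main result (Theorem 3.1 there and here) says that, whatever the prior, the low-order posterior moments of the topic proportions are linear functions of the optimal prediction.

Why should predicting words reveal moments of topics? The existing proof starts from the prediction. It expands the prediction over the topics of the hidden words, collects the terms into a linear system for a tensor of moments, and solves that system.

Is the system needed? We show that it is not, if one starts from the polynomial. The topic proportions $w$ are a linear function of the document's word distribution $p$, so a polynomial in $w$ is also a polynomial in $p$. A monomial $p_{v_1}\cdots p_{v_d}$ is the chance that the first $d$ hidden words are $v_1,\dots,v_d$, which is something the predictor is trained to report.

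### 1.1 Related Works

**Self-Supervised Learning in Topic Models.** The theorem is due to Luo et al. (2023), and theirs is the only earlier proof of it that we know. It builds on Tosh et al. (2021), who treated the contrastive objective under an anchor word assumption. Both papers expand over topic assignments and invert the resulting map on moments.

**Theoretical Understanding of Reconstruction.** Lee et al. (2021) showed that if two views are independent given a discrete label, then under a rank condition the posterior of the label is linear in the optimal reconstruction. They too factor the predictor and invert one factor. Du and Xiang (2024) gave a necessary and sufficient condition for such linearity in classification. The derivative in our proof is the usual moment-matching condition for maximum likelihood, which Saunshi et al. (2021) applied to softmax language models.

**Moments and Repeated Samples.** It is classical that the moments of a random distribution are probabilities of patterns in repeated samples from it. This fact underlies de Finetti's (1937) theory of exchangeability and the unbiased estimation of polynomials (Halmos, 1946). Johnson et al. (2024) and Ahdritz et al. (2024) use it to read moments from predictors of several labels. Arora et al. (2016) estimate topic proportions by applying a left inverse of the topic-word matrix to word frequencies. We claim none of these ingredients as new. Our contribution is to observe that, applied to the target polynomial, they prove the theorem directly.

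### 1.2 Outline

Section 2 sets up the model and the objectives. Section 3 states the main result, explains the proof and compares it with the earlier one. Section 4 treats the contrastive objective. The complete proof of the main result is Appendix A.1, which uses only the definitions in Section 2.

## 2 Preliminaries

**Notation.** We write $[K]=\{1,\dots,K\}$, and $\|\cdot\|_1$, $\|\cdot\|$, $\|\cdot\|_\infty$ for the $\ell_1$, $\ell_2$, $\ell_\infty$ norms. If $A$ has full column rank, then $A^\dagger=(A^\top A)^{-1}A^\top$ satisfies $A^\dagger A=I$. Logarithms are natural, and an empty product equals $1$.

### 2.1 Topic Models

Fix a vocabulary $\mathcal V$ of $V$ words. The topic-word matrix $A\in\mathbb R^{V\times K}$ has $K$ columns, each a probability distribution on $\mathcal V$.

**Definition 2.1 (General Topic Model).** Let $\Delta(K)$ be any distribution on the probability vectors in $\mathbb R^K$. A document is generated by drawing topic proportions $w\sim\Delta(K)$ and then drawing its words independently from $p=Aw$.

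The matrix $A$ is fixed, so we omit it when conditioning. Documents are finite, so there are countably many. Statements about all documents $x$ refer to those with $\mathbb P(x)>0$, since the posterior is defined only for these.

### 2.2 Self-supervised Learning

**Reconstruction-Based Objective.** Hide $t$ randomly chosen positions of a document. Call the hidden words $y=(y_1,\dots,y_t)\in\mathcal V^t$ and the rest $x$. By Definition 2.1,

$$\text{given }(w,x),\text{ the words }y_1,\dots,y_t\text{ are independent draws from }p=Aw. \tag{1}$$

A predictor $f$ assigns to each $x$ a probability vector $f(x)$ indexed by the strings in $\mathcal V^t$. Its cross-entropy loss is

$$L_{\rm reconst}(f)=\mathbb E_{x,y}\big[-\log f(x)_y\big]. \tag{2}$$

As in Luo et al. (2023), minimization is over all predictors. The optimal value $L^*_{\rm reconst}$ is finite, because the uniform predictor has loss $t\log V$.

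**Contrastive Objective.** Draw a document $x$ with proportions $w$, and an independent fair bit $c$. Draw a string $x'$ of $t$ words from $Aw$ if $c=1$, and from $Aw'$ for an independent $w'\sim\Delta(K)$ if $c=0$. The loss of a real-valued predictor is

$$L_{\rm contrast}(f)=\mathbb E\big[(f(x,x')-c)^2\big]. \tag{3}$$

## 3 Guarantees for the Reconstruction-Based Objective

The following is the main theorem of Luo et al. (2023), with the same hypotheses and conclusion.

**Theorem 3.1 (Main Result).** *In the general topic model, let $\operatorname{rank}(A)=K$ and let $f$ minimize (2). For every polynomial $P$ of degree at most $t$ there is $\theta\in\mathbb R^{V^t}$ such that, for all documents $x$,*

$$\mathbb E[P(w)\mid x]=\theta^\top f(x).$$

As a warm-up, take $t=2$, two words, and the topics $(\tfrac34,\tfrac14)$ and $(\tfrac14,\tfrac34)$. Then $w_1=2p_1-\tfrac12$, so

$$w_1^2=4p_1^2-2p_1+\tfrac14 .$$

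Here $p_1^2$ is the chance that $y=(1,1)$, and $p_1$ is the chance that $y$ begins with word $1$. An optimal predictor reports the posterior means of these chances. Writing $f$ for $f(x)$, we get

$$\mathbb E[w_1^2\mid x]=4f_{11}-2(f_{11}+f_{12})+\tfrac14(f_{11}+f_{12}+f_{21}+f_{22}).$$

The general proof in Appendix A.1 does the same thing. It expands $P(A^\dagger p)$ and replaces each monomial by the mass that $f(x)$ puts on the corresponding prefix.

**Comparison with the earlier proof.** The calculation of Luo et al. can be summarized by the identity $f(x)=A^{\otimes t}\operatorname{vec}\mathbb E[w^{\otimes t}\mid x]$. Even in this compact form, their route has the four steps on the left.

| Luo et al. (2023) | This paper |
|---|---|
| Identify the minimizer by Gibbs' inequality and its equality case. | Differentiate one function of one variable. |
| Factor the law of $y$ into a Kronecker power and a posterior moment tensor. | Not needed: a monomial in $p$ is already a probability. |
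| Invert the $V^t\times K^t$ Kronecker power. | Substitute $w=A^\dagger p$. |
| Express lower-degree terms through moments of order exactly $t$, which implicitly uses $\sum_k w_k=1$. | Not needed: a lower degree is a shorter prefix. |

The new proof also isolates the role of the rank assumption, which serves only to write $P(w)$ as a polynomial in $p$. For $A$ of any rank, the same proof applies to every polynomial of degree at most $t$ in $Aw$.

**Robustness for an approximate minimizer.** For a matrix $B$, let $\kappa(B)$ be the largest $\ell_1$ norm of a column. The robust version measures the target by a coefficient vector $\beta\in\mathbb R^{K^t}$ satisfying

$$\mathbb E[P(w)\mid x]=\sum_{z\in[K]^t}\beta_z\,\mathbb E[w_{z_1}\cdots w_{z_t}\mid x]\quad\text{for all }x. \tag{4}$$

Such a $\beta$ exists whenever $\deg P\le t$: multiply each monomial of degree $d$ by $(\sum_k w_k)^{t-d}=1$.

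**Theorem 3.2 (Robust Version).** *Let $\operatorname{rank}(A)=K$ and $L_{\rm reconst}(f)\le L^*_{\rm reconst}+\epsilon$. For $P$ and $\beta$ as in (4), there is $\theta\in\mathbb R^{V^t}$ such that*

$$\mathbb E_x\Big[\big(\mathbb E[P(w)\mid x]-\theta^\top f(x)\big)^2\Big]\le 2\,\|\beta\|_\infty^2\,\kappa(A^\dagger)^{2t}\,\epsilon .$$

Since $\|\beta\|_\infty\le\|\beta\|$, this implies the robust bound of Luo et al. Like theirs, the proof uses Pinsker's inequality. It is given in Appendix A.2.

## 4 Guarantees for the Contrastive Objective

Tosh et al. (2021) turn a contrastive predictor into a representation by comparing $x$ with landmark strings $l_1,\dots,l_m$:

$$g(x)=\big(g(x,l_1),\dots,g(x,l_m)\big)^\top,\qquad g(x,l)=\frac{f(x,l)}{1-f(x,l)} .$$

Their landmarks are multisets of anchor words. Our substitution shows that any $K$ words with linearly independent rows in $A$ will do. Such words exist whenever $\operatorname{rank}(A)=K$.

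**Theorem 4.1.** *Let $S$ be a set of $K$ words whose rows in $A$ are linearly independent, and let $f$ minimize (3). Take one landmark for each multiset of $t$ words from $S$, omitting those of probability zero, so that $m\le\binom{K+t-1}{t}$. For every polynomial $P$ of degree at most $t$ there is $\theta\in\mathbb R^m$ such that $\mathbb E[P(w)\mid x]=\theta^\top g(x)$ for all documents $x$.*

Luo et al. state their contrastive theorem for $K^t$ distinct landmarks sampled at random. Such a sample can fail with positive probability, which is why we specify the landmarks. Appendix B gives the proof and an example of the failure. This issue does not affect Theorem 3.1.

## 5 Conclusion and Limitations

A polynomial of degree at most $t$ in the topic proportions is a linear combination of prefix probabilities of $t$ hidden words. The coefficients depend only on the polynomial and on $A$, which explains why the guarantee holds for every prior. Like the original proof, ours relies on the hidden words being independent given $w$. It concerns the population loss, and does not address the data or computation needed to minimize that loss.

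## A Omitted Proofs in Section 3

### A.1 Proof of Theorem 3.1

*Proof.* Since $w=A^\dagger p$, the target $P(w)=P(A^\dagger p)$ is a polynomial of degree at most $t$ in $p$. By linearity, it suffices to treat one monomial $p_{v_1}\cdots p_{v_d}$ with $0\le d\le t$. Let $\theta\in\{0,1\}^{V^t}$ mark the strings that begin with $v_1,\dots,v_d$.

Fix a document $x$, and put $a=\theta^\top f(x)$ and $b=\mathbb E[p_{v_1}\cdots p_{v_d}\mid x]$. We must show that $a=b$. By definition, $a$ is the mass that $f(x)$ puts on the marked strings. By (1), $b$ is the probability, given $x$, that $y$ is marked.

Multiply the marked entries of $f(x)$ by $s>0$ and divide the vector by its new sum $1-a+as$, leaving $f$ unchanged on other documents. The loss (2), which is finite, changes by

$$\mathbb P(x)\,\big[\log(1-a+as)-b\log s\big].$$

Since $f$ is optimal, this is smallest at $s=1$. Its derivative there is $\mathbb P(x)(a-b)$, so $a=b$. ∎

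### A.2 Proof of Theorem 3.2

We use Pinsker's inequality (Cover and Thomas, 2006, Lemma 11.6.1): probability vectors $q,r$ satisfy $\|q-r\|_1^2\le 2D_{KL}(q\|r)$, where $D_{KL}(q\|r)=\sum_u q_u\log(q_u/r_u)$.

*Proof.* Substituting $w_k=\sum_v A^\dagger_{kv}\,p_v$ gives

$$\sum_{z\in[K]^t}\beta_z\,w_{z_1}\cdots w_{z_t}=\sum_{u\in\mathcal V^t}\theta_u\,p_{u_1}\cdots p_{u_t},\qquad\text{where }\ \theta_u=\sum_{z\in[K]^t}\beta_z\prod_{i=1}^tA^\dagger_{z_iu_i}.$$

These coefficients satisfy

$$|\theta_u|\le\|\beta\|_\infty\prod_{i=1}^t\sum_{k=1}^K|A^\dagger_{ku_i}|\le\|\beta\|_\infty\,\kappa(A^\dagger)^t.$$

Let $q(x)$ be the law of $y$ given $x$. By (1) and (4), $\mathbb E[P(w)\mid x]=\theta^\top q(x)$. Hence

$$\big(\mathbb E[P(w)\mid x]-\theta^\top f(x)\big)^2\le\|\theta\|_\infty^2\,\|q(x)-f(x)\|_1^2\le2\|\theta\|_\infty^2\,D_{KL}\big(q(x)\|f(x)\big).$$

Now average over $x$. Since $L_{\rm reconst}(q)\ge L^*_{\rm reconst}$,

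$$\mathbb E_x\,D_{KL}\big(q(x)\|f(x)\big)=L_{\rm reconst}(f)-L_{\rm reconst}(q)\le\epsilon,$$

and the bound follows. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 4.1

*Proof.* For a string $l=(v_1,\dots,v_t)$, write $p^l=p_{v_1}\cdots p_{v_t}$. Then

$$\mathbb P(x,l\mid c=1)=\mathbb P(x)\,\mathbb E[p^l\mid x],\qquad \mathbb P(x,l\mid c=0)=\mathbb P(x)\,\mathbb E[p^l].$$

A minimizer of the square loss equals the conditional mean of the label on every input of positive probability. So if $\mathbb E[p^l]>0$, then $f(x,l)=\mathbb P(c=1\mid x,l)$, and Bayes' rule gives the odds formula of Tosh et al. (2021):

$$g(x,l)=\frac{\mathbb E[p^l\mid x]}{\mathbb E[p^l]}. \tag{5}$$

Let $A_S$ and $p_S$ be the rows of $A$ and the entries of $p$ indexed by $S$. Make $P$ homogeneous of degree $t$ using $\sum_k w_k=1$, and substitute $w=A_S^{-1}p_S$. This gives $P(w)=\sum_l\gamma_l\,p^l$, where $l$ runs over the multisets of $t$ words from $S$.

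Terms with $\mathbb E[p^l]=0$ vanish almost surely. For the others, set $\theta_l=\gamma_l\,\mathbb E[p^l]$. Then (5) gives $\mathbb E[P(w)\mid x]=\theta^\top g(x)$. ∎

### B.2 Discussion on the Choice of Landmarks

Take $t=1$, three words, and the two topics $(\tfrac12,\tfrac12,0)$ and $(0,0,1)$. Let $w_1$ be uniform on $[0,1]$, and let $x$ consist of one word.

With positive probability, a sample of $K^t=2$ distinct landmarks consists of words $1$ and $2$. By (5), both coordinates of $g(x)$ then equal $2\,\mathbb E[w_1\mid x]$. This is $\tfrac43$ when $x$ is word $1$ and $\tfrac23$ when $x$ is word $3$. So no linear function of $g(x)$ represents $P(w)=w_1+w_2=1$.
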